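\documentclass[aps,prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{Inviscid Burgers dynamics of the complex Ginibre ensemble at finite matrix size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N\times N$ matrices whose entries perform independent complex Brownian motions, starting from an arbitrary deterministic matrix. Burda, Grela, Nowak, Tarnowski and Warcho\l{} found that for large $N$ the mean spectral density and the diagonal eigenvector correlator follow from an inviscid Burgers equation. We prove that this description becomes exact at every finite $N$ if the trace in the initial condition is replaced by the quadratic form of a Gaussian vector and the result is averaged over that vector. The same vector gives the law of the right eigenvector. We deduce that the original Burgers solution is always a lower bound for the correlator and for the regularized potential, and we determine its largest possible error for each $N$. We also derive edge profiles of error-function type, with an explicit remainder that is small when no single singular value dominates, and the form of all other edge limits of the correlator. The initial matrix need not be normal, bounded or of low rank.
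\end{abstract}

\maketitle

Random matrices with complex spectra, introduced by Ginibre \cite{GG}, model systems as different as neural networks \cite{NEURAL} and open resonators \cite{PETER}. Their left and right eigenvectors do not coincide, and the overlaps of Chalker and Mehlig \cite{CM} measure by how much. The diagonal overlap is the Petermann factor of a laser mode and the squared condition number of an eigenvalue. It is also the rate at which an eigenvalue diffuses when the matrix performs a Brownian motion \cite{BD,GW}.

Dyson's dynamical approach \cite{DYSON} was carried over to this setting by Burda, Grela, Nowak, Tarnowski and Warcho\l{} \cite{BGNTW}. They showed that $D=\langle\det(|z-X|^2+|w|^2)\rangle$ obeys a heat equation in $w$, so that $N^{-1}\ln D$ generates a Burgers flow with viscosity $1/N$. From the inviscid limit they read off the spectral density and the eigenvector correlator, first for the initial matrix $X_0=0$ and then for general $X_0$ \cite{BGNTW2}. That derivation exchanges the logarithm with the average, which confines it to $N=\infty$. The limiting density is known rigorously as a Brown measure \cite{BROWN}.

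For finite $N$ there are integral representations of the density \cite{HP} and of the correlator \cite{GW} when $X_0$ is normal. Zhang \cite{ZHANG} gave a multiple integral for the correlator with non-normal $X_0$ and found its edge limits at fixed rank, leaving unbounded rank for future work. Fyodorov \cite{FYOD} computed the joint intensity of an eigenvalue and its right eigenvector for any $X_0$. Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS} bounded the correlator by a constant independent of $X_0$. For bounded $X_0$ and more general noise, the size of the bulk overlaps is known up to factors $N^{o(1)}$ \cite{EJ}, and the eigenvalue statistics at regular edge points are universal \cite{CCEJ}.

Here we show that the inviscid equation, with random initial data, already solves the finite-$N$ problem for the potential, the density and the correlator (Theorem 1). This lets us compare finite matrices with the solution of \cite{BGNTW,BGNTW2} from both sides, for every $X_0$ and with the best constant for each $N$ (Theorem 2). It also reduces the spectral edge to a question about sums of independent random variables (Theorem 3).

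At time $\tau>0$ the matrix is $X=X_0+\sqrt{\tau/N}\,G$, where $G$ has independent standard complex Gaussian entries, $\langle|G_{ab}|^2\rangle=1$. Let $\lambda_i$ be its eigenvalues, $L_i$ and $R_i$ its left and right eigenvectors of unit length, and $O_{ii}=|L_i^\dagger R_i|^{-2}$. We write $\tr=N^{-1}\Tr$, $r=|w|$ and $y_\pm=\max(\pm y,0)$. The potential, the density and the correlator are
\begin{gather}
V_N(z,r,\tau)=\big\langle \tr\ln[(z-X)^\dagger(z-X)+r^2]\big\rangle ,\nonumber\\
\rho_N(z,\tau)=\frac1N\Big\langle\sum_i\delta^2(z-\lambda_i)\Big\rangle ,\qquad
O_N(z,\tau)=\frac1{N^2}\Big\langle\sum_iO_{ii}\,\delta^2(z-\lambda_i)\Big\rangle .
\label{def}
\end{gather}
The last two have continuous versions, given by (\ref{int}) below, and we always use these. The function $V_N$ is continuous in $X_0$, $z$, $r\ge0$ and $\tau>0$, by dominated convergence against the Gaussian density of $X$.

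We set up the inviscid flow for a positive linear functional $\omega$ on matrices. It will be either $\tr$ or
\begin{equation}
\omega_\xi(B)=\frac1N\,\xi^\dagger B\,\xi ,
\end{equation}
where $\xi\in\mathbb C^N$ is a standard complex Gaussian vector. Averages over $\xi$ are denoted by $\E$, so that $\E\,\omega_\xi=\tr$. Put $A=z-X_0$ and $M(u)=A^\dagger A+u$, and let $0\le a_1\le\dots\le a_N$ be the eigenvalues of $A^\dagger A$. The equation $\partial_\tau v=v\,\partial_rv$ with initial velocity $v_0(q)=q\,\omega(M(q^2)^{-1})$ is solved by $v=\frac12\partial_rV_\omega$, where
\begin{equation}
V_\omega(z,r,\tau)=\sup_{q>0}\Big[\omega\big(\ln M(q^2)\big)-\frac{(q-r)^2}{\tau}\Big]
\label{HL}
\end{equation}
is the Hopf--Lax potential. The $q$-derivative of the bracket has the sign of $\tau\omega(M(q^2)^{-1})+r/q-1$, which is strictly decreasing. Hence a positive solution of the characteristic equation $r=q-\tau v_0(q)$ is the unique maximizer, and one exists for every $r>0$. At $r=0$ everything is determined by the unique root $s_\omega>-a_1$ of
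\begin{equation}
\tau\,\omega\big(M(s_\omega)^{-1}\big)=1 ,
\label{root}
\end{equation}
which for $\omega_\xi$ exists almost surely. A shock is present when $s_\omega>0$, and $v^2\to(s_\omega)_+/\tau^2$ as $r\to0$. With $M=M(s_\omega)$ and the step function $\Theta$, define
\begin{gather}
O_\omega=\frac{(s_\omega)_+}{\pi\tau^2},\qquad
\rho_\omega=\frac{\vartheta_\omega}{\pi\tau}\,\Theta(s_\omega),\nonumber\\
\vartheta_\omega=1-\tau\min_{\zeta\in\mathbb C}\omega(B_\zeta^\dagger B_\zeta),\qquad
B_\zeta=M^{-1/2}(X_0-\zeta)^\dagger M^{-1/2}.
\label{inv}
\end{gather}
For $\omega=\tr$ these are the large-$N$ formulas of \cite{BGNTW2,BROWN}. Indeed, carrying out the minimization gives the usual form
\[
\frac{\vartheta_{\tr}}{\tau}=s_{\tr}\,\tr\big[M^{-1}(AA^\dagger+s_{\tr})^{-1}\big]+\frac{|\tr\,AM^{-2}|^2}{\tr\,M^{-2}} .
\]
We shorten the subscript $\omega_\xi$ to $\xi$.

\medskip
\noindent\textbf{Theorem 1.} \emph{For all $N\ge1$, $X_0\in\mathbb C^{N\times N}$, $z\in\mathbb C$ and $\tau>0$,}
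\begin{equation}
V_N(z,0,\tau)=\E\,V_\xi(z,0,\tau),\qquad O_N=\E\,O_\xi,\qquad \rho_N=\E\,\rho_\xi .
\label{main}
\end{equation}
\emph{More generally, let $F$ be a continuous function on the unit sphere of $\mathbb C^N$ that does not depend on the overall phase. If $F(R_i)$ is inserted into the sums (\ref{def}), the last two identities hold with $F(R_\xi)$ inserted under $\E$, where $R_\xi=\sqrt{\tau/N}\,M(s_\xi)^{-1/2}\xi$.}
\medskip

\emph{Proof.} All statements in this letter are invariant under $(X_0,z,r,\tau)\to(kX_0,kz,kr,k^2\tau)$ with $k>0$. To treat $O_N$ and $\rho_N$ we may therefore take $\tau=N$, so that the entries have unit variance.

We start, as in \cite{ZHANG,FYOD}, by conditioning on one eigenvector. For a unit vector $R$, let $W$ be an $N\times(N-1)$ isometry onto $R^\perp$, and let $Y=AW+G'$ with $G'$ standard Gaussian. The partial Schur decomposition \cite{SCHUR} states that, for a nonnegative phase-invariant function $h$,
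\begin{equation}
\Big\langle\sum_ih(\lambda_i,R_i,X)\Big\rangle=\frac1{\pi(N-1)!}\int d^2z\int dR\;e^{-\|AR\|^2}
\big\langle|\det W^\dagger Y|^2\,h(z,R,z-YW^\dagger)\big\rangle .
\label{schur}
\end{equation}
Here $dR$ is the uniform probability measure, and empty determinants equal one. In the basis $(R,W)$, the matrix $z-X=YW^\dagger$ has the left null vector $(1,-R^\dagger Y(W^\dagger Y)^{-1})$. The overlap is its squared length, which by the matrix determinant lemma equals $\det(Y^\dagger Y)/|\det W^\dagger Y|^2$. We thus need the averages of $\det Y^\dagger Y$ and $|\det W^\dagger Y|^2$.

For a fixed matrix $B$ and a standard Gaussian matrix $G''$, both of size $(m+n)\times m$,
\begin{equation}
\big\langle\det[(B+G'')^\dagger(B+G'')]\big\rangle=\frac1{n!}\int_0^\infty u^ne^{-u}\det(B^\dagger B+u)\,du .
\label{heat}
\end{equation}
For $n=0$ this is the solution of the heat equation of \cite{BGNTW} at $w=0$. In general, apply the Cauchy--Binet formula and expand in minors of $G''$. Distinct minors are orthogonal, and those of order $k$ have mean square $k!$. Each squared minor of $B$ of order $m-k$ therefore receives the weight $k!\binom{k+n}{k}=(k+n)!/n!$, as it does on the right.

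Write $M=M(u)$. For $B=AW$, Cramer's rule gives
\[
\det(B^\dagger B+u)=\det(W^\dagger MW)=(\det M)\,R^\dagger M^{-1}R .
\]
For $B=W^\dagger AW$, the matrix $B^\dagger B+u$ is $W^\dagger MW-W^\dagger A^\dagger RR^\dagger AW$. Note that $W(W^\dagger MW)^{-1}W^\dagger=M^{-1/2}\Pi M^{-1/2}$, where $\Pi$ projects onto the orthogonal complement of $M^{-1/2}R$. By the determinant lemma, the previous determinant is then multiplied by
\begin{equation}
\vartheta(u,R)=1-\|\Pi M^{-1/2}A^\dagger R\|^2=1-\min_\zeta\|M^{-1/2}(X_0-\zeta)^\dagger R\|^2 .
\label{theta}
\end{equation}
For $u>0$ both determinants are positive, so $0<\vartheta\le1$. Using (\ref{heat}) with $n=1$ and $n=0$, we obtain, with $F$ inserted,
\begin{equation}
\begin{pmatrix}\pi N^2O_N\\ \pi N\rho_N\end{pmatrix}
=\int_0^\infty\!du\int\!dR\;\frac{e^{-u-\|AR\|^2}}{(N-1)!}\,(\det M)\,R^\dagger M^{-1}R\;
\begin{pmatrix}u\\ \vartheta(u,R)\end{pmatrix}F(R).
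\label{int}
\end{equation}

The new observation is that the weight in (\ref{int}) is the standard Gaussian measure in the variable $\xi=M(u)^{1/2}R$. In an eigenbasis of $A^\dagger A$ put $p_i=|R^{(i)}|^2$ and $E_i=|\xi^{(i)}|^2=(a_i+u)p_i$. The map leaves the uniform phases of the components unchanged, and $dR$ induces the measure $(N-1)!\,dp$ on the simplex, where $dp=dp_1\cdots dp_{N-1}$. For $u>-a_1$ and $p$ in the open simplex, $(u,p)\mapsto E$ is a bijection onto $(0,\infty)^N$. Its inverse is found from $\sum_iE_i/(a_i+u)=1$, which is (\ref{root}). To compute the Jacobian, divide the row of $E_i$ by $a_i+u$ and add all other rows to the last one. The matrix becomes triangular, and we find
\begin{equation}
e^{-\sum_iE_i}\,dE=e^{-u-\sum_ia_ip_i}\,\prod_i(a_i+u)\,\sum_i\frac{p_i}{a_i+u}\;du\,dp .
\label{jac}
\end{equation}
The right side is the weight in (\ref{int}). The left side makes the $E_i$ independent exponential variables of mean one, so $\xi$ is standard Gaussian. Since $u=s_\xi$, $R=R_\xi$ and $\vartheta(u,R)=\vartheta_\xi$, the statements about $O_N$ and $\rho_N$ follow.

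For the potential we let $\tau$ vary. The density $\mathcal P_\tau$ of $X$ satisfies $\partial_\tau\mathcal P_\tau=N^{-1}\mathcal L\mathcal P_\tau$, where $\mathcal L=\sum_{ab}\partial_{ab}\bar\partial_{ab}$ acts on the matrix entries. By the Poincar\'e--Lelong formula \cite{GH}, $\mathcal L\ln|\det H|^2=\pi\mathcal S$, where $\mathcal S$ is the surface measure on the set of matrices $H$ of rank $N-1$. Hence
\[
\partial_\tau V_N(z,0,\tau)=\frac{\pi}{N^2}\int\mathcal P_\tau(z-H)\,\mathcal S(dH).
\]
The complex normal to this surface at $H$ is $LR^\dagger$, where $L$ and $R$ are the unit null vectors of $H$. The map $(H,z)\mapsto z-H$ therefore has Jacobian $|L^\dagger R|^2$, the inverse overlap. By the area formula the last integral equals $N^2O_N$ for almost every $z$, and by continuity for every $z$. Thus $\partial_\tau V_N(z,0,\tau)=\pi O_N$. If $A$ is invertible, then $V_N(z,0,\tau)\to\tr\ln A^\dagger A$ as $\tau\to0$, while (\ref{HL}) and Fubini's theorem give
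\begin{equation}
V_\omega(z,0,\tau)-\omega(\ln A^\dagger A)=\int_0^\infty\Big(\omega(M(u)^{-1})-\frac1\tau\Big)_+du=\pi\int_0^\tau O_\omega(z,t)\,dt .
\label{timeint}
\end{equation}
Averaging (\ref{timeint}) over $\xi$ proves the first identity in (\ref{main}). It extends to singular $A$ by continuity, since at fixed $E_i$ a change of each $a_i$ by at most $\epsilon$ changes $V_\omega(z,0,\tau)$ by at most $\epsilon/\tau$. \hfill$\square$

\medskip
Some known results can be read off at once. For $X_0=0$ we have $s_\xi=\tau m-|z|^2$ with $m=\|\xi\|^2/N$, and $\vartheta_\xi=1$. Ginibre's finite-$N$ density and the finite-$N$ correlator \cite{CM,WS} are then averages over discs of random radius $\sqrt{\tau m}$. For any $X_0$ we have $s_\xi\le\tau m$, which gives the bound $\pi\tau O_N\le1$ of \cite{BKMS}. Random rational equations like (\ref{root}) are familiar from rank-one perturbations \cite{FR}; here $s_\xi$ is the largest eigenvalue of $\frac\tau N\xi\xi^\dagger-A^\dagger A$. The restriction to $r=0$ in (\ref{main}) is necessary. For $A=0$ and large $r$, the coefficient of $r^{-2}$ is $\tau$ in $V_N$ and $\tau(1+1/N)$ in $\E V_\xi$.

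We next compare finite matrices with the deterministic flow $\omega=\tr$. The bound on the potential holds in the whole $w$ plane.

\medskip
\noindent\textbf{Theorem 2.} \emph{For all $N\ge1$, $X_0$, $z$, $r\ge0$ and $\tau>0$,}
\begin{align}
0&\le\pi\tau\,(O_N-O_{\tr})\le\frac{N^Ne^{-N}}{N!}<\frac1{\sqrt{2\pi N}},\label{Obound}\\
0&\le V_N-V_{\tr}\le\psi(N+1)-\ln N<\frac1{2N},\label{Vbound}
\end{align}
\emph{where $\psi$ is the digamma function. For every $N$, the non-strict upper bounds are attained at $X_0=0$: the first on the circle $|z|^2=\tau$, the second at $z=r=0$.}
\medskip

\emph{Proof.} The two strict inequalities are classical. For (\ref{Obound}) take $\tau=N$ and put $s=s_{\tr}$, $b_i=a_i+s$ and $c_i=1/b_i$. Then $c_1\ge\dots\ge c_N>0$ and $\sum_ic_i=1$. The fluctuation $\mu=s_\xi-s$ is the root in $(-b_1,\infty)$ of
\begin{equation}
\sum_i\frac{E_i}{b_i+\mu}=1 .
\label{mu}
\end{equation}
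By Theorem 1, $\pi\tau^2O_N=\E(s+\mu)_+$, which lies between $(s+\E\mu)_+$ and $s_++\E\mu_+$. It suffices to prove
\begin{equation}
\E\mu\ge0,\qquad \E\mu_+\le\frac{N^{N+1}e^{-N}}{N!} .
\label{two}
\end{equation}

Let $P(u)=\prod_i(b_i+u)$ and $e_i(t)=e^{-b_it}\Theta(t)$. Form the convolutions $f=e_1*\dots*e_N$, $f_i=f*e_i$ and $f_{ij}=f_i*e_j$. The integrals of $e^{-\sum_jb_jp_j}$ and of $p_i\,e^{-\sum_jb_jp_j}$ over the simplex are $f(1)$ and $f_i(1)$. Define
\[
\alpha_i=b_if_i(1)-f(1)=-f_i'(1),\qquad
\beta_i=\int_{-b_1}^\infty e^{-u}P(u)\,\frac{u}{b_i+u}\,du .
\]
We have $\sum_ic_i\alpha_i=0$ because $\sum_ip_i=1$. We also have $\sum_ic_i\beta_i=\int_{-b_1}^\infty e^{-u}(P-P')\,du=0$ because $P(-b_1)=0$. Formula (\ref{jac}), with $b_i$ in place of $a_i$, now gives
\begin{equation}
\E\mu=\sum_if_i(1)\beta_i=\sum_ic_i\alpha_i\beta_i .
\label{cov}
\end{equation}
The two sequences need not be monotone, but each has the following property:
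\begin{equation}
\text{if the $i$th term is $\le0$, then no earlier term exceeds it.}
\label{star}
\end{equation}
Suppose that $\alpha_i\le0$, that is, $f_i'(1)\ge0$. As a convolution of log-concave functions, $f_i$ is log-concave, so $f_i'\ge0$ on $(0,1]$. Since $f_i(0)=0$, it follows that $f_{ij}'(1)=(f_i'*e_j)(1)\ge0$. The relations $f_{ij}'=f_i-b_jf_{ij}=f_j-b_if_{ij}$ give $\alpha_i-\alpha_j=(b_i-b_j)f_{ij}'(1)$, which is nonnegative for $j\le i$. For the second sequence, $u/(1+cu)$ is nonincreasing in $c$, so $b_i\beta_i$ is nondecreasing in $i$. If $\beta_i\le0$ and $j\le i$, then $\beta_j\le(b_i/b_j)\beta_i\le\beta_i$. This proves (\ref{star}).

By (\ref{star}) and the vanishing weighted sums, the nonpositive terms of each sequence form a nonempty initial segment. Let $k$ be the length of the shorter segment. Suppose that it belongs to $\alpha$; the other case is symmetric. Then $\alpha_i\le0$ and $\beta_i\le\beta_k$ for $i\le k$, whereas $\alpha_i>0$ and $\beta_i\ge\beta_k$ for $i>k$. Hence (\ref{cov}) equals $\sum_ic_i\alpha_i(\beta_i-\beta_k)\ge0$.

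For the second inequality in (\ref{two}), regard the $c_i$ as free positive parameters. With $p_i=E_i/(b_i+\mu)$, differentiation of (\ref{mu}) gives
\[
\frac{\partial\mu}{\partial b_i}=-\frac{p_i/(b_i+\mu)}{\sum_jp_j/(b_j+\mu)}\in[-1,0].
\]
We may therefore differentiate under $\E$, and the denominator cancels against the sum in (\ref{jac}):
\[
\frac{\partial\,\E\mu_+}{\partial c_i}=b_if_i(1)\int_0^\infty e^{-u}P(u)\,\frac{b_i}{b_i+u}\,du .
\]
Both factors are positive and smallest at $i=1$; for $b_if_i(1)$ this follows from (\ref{star}) and $\alpha_1\le0$. Lower all the maximal $c_i$ at a common rate and raise the others at a common rate, keeping their sum fixed. Along this path $\E\mu_+$ cannot decrease. Each time another coordinate becomes maximal, restart with the enlarged set. After at most $N-1$ stages all $c_i$ equal $1/N$. There $\mu=\sum_iE_i-N$, and
\[
\E\mu_+=\int_N^\infty(t-N)\frac{t^{N-1}e^{-t}}{(N-1)!}\,dt=\frac{N^{N+1}e^{-N}}{N!}.
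\]
This proves (\ref{Obound}). For $X_0=0$ and $|z|^2=\tau$ we have $s=0$ and $c_i=1/N$, so equality holds.

Now let $\delta(A,\tau)$ be the value of $V_N-V_{\tr}$ at $r=0$. It is continuous in $A$, so we may assume that $A$ is invertible. By (\ref{timeint}) and (\ref{Obound}) it starts from zero and is nondecreasing in $\tau$. By scaling, $\delta(A,\tau)=\delta(A/\sqrt\tau,1)\to\delta(0,1)$ as $\tau\to\infty$. For $A=0$ and $\tau=1$ we have $V_\xi=m\ln m-m$ and $V_{\tr}=-1$, where $m=\|\xi\|^2/N$. Thus $\delta(0,1)=\E\,m\ln m=\psi(N+1)-\ln N$. This proves (\ref{Vbound}) at $r=0$, with its equality case.

To reach $r>0$ we follow the potential along a characteristic, as is done for fluctuations in \cite{BCH}. Let $\hat v=r\,\tr[(z-X)^\dagger(z-X)+r^2]^{-1}$ be the velocity of a single realization. Direct differentiation gives
\[
\partial_{ab}\bar\partial_{ab}\ln\det(H^\dagger H+r^2)=r^2\,[(HH^\dagger+r^2)^{-1}]_{aa}\,[(H^\dagger H+r^2)^{-1}]_{bb},
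\]
so $\partial_\tau V_N=\langle\hat v^2\rangle$ and $\partial_rV_N=2\langle\hat v\rangle$ (compare \cite{EKY}). Every point with $r>0$ lies on a line $r(t)=q-tv$ with $q>0$ and $v=v_0(q)>0$. On this line $V_{\tr}=\tr\ln M(q^2)-tv^2$. Differentiating the difference and integrating from $t=0$, we get
\begin{equation}
(V_N-V_{\tr})(z,r(\tau),\tau)=\int_0^\tau\big\langle(\hat v-v)^2\big\rangle_{r(t),\,t}\,dt .
\label{sumrule}
\end{equation}
The difference is thus nonnegative and nondecreasing until the line meets $r=0$ at $t=q/v$. There it obeys (\ref{Vbound}), so by continuity it does so along the whole line. \hfill$\square$

\medskip
Equation (\ref{sumrule}) quantifies the conservation of the velocity. Along any characteristic, all the way into the shock, the time integral of the mean square deviation of $\hat v$ from its Burgers value is less than $1/2N$.

It remains to describe the edge. By Theorem 1, its rounding comes from the fluctuations of the root $s_\xi$. Put $s=s_{\tr}$ and
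\begin{equation}
\sigma^2=\Tr\,M(s)^{-2},\qquad x=\sigma s,\qquad \Gamma=M(s)^{-1}/\sigma,\qquad \kappa=\|\Gamma\| .
\end{equation}
The boundary is $x=0$, with $x>0$ inside. The eigenvalues $\kappa=\gamma_1\ge\gamma_2\ge\dots$ of $\Gamma$ satisfy $\sum_j\gamma_j^2=1$, so $\kappa^2$ is the share of $\sigma^2$ contributed by the smallest singular value of $z-X_0$. From (\ref{root}) and the Cauchy--Schwarz inequality, $\kappa\le\tau\|M(s)^{-1}\|/\sqrt N$.

\medskip
\noindent\textbf{Theorem 3.} \emph{(a) There is an absolute constant $C$ such that, for all $N$, $X_0$, $z$ and $\tau>0$,}
\begin{align}
\Big|\pi\tau^2\sigma\,O_N-\frac{e^{-x^2/2}}{\sqrt{2\pi}}-\frac x2\,\mathrm{Erfc}\Big(-\frac x{\sqrt2}\Big)\Big|&\le C\kappa ,\label{Oedge}\\
\Big|\pi\tau\rho_N-\frac{\vartheta_{\tr}}2\,\mathrm{Erfc}\Big(-\frac x{\sqrt2}\Big)\Big|&\le C\kappa .\label{rhoedge}
\end{align}
\emph{(b) Let $N\to\infty$, with $X_0$, $z$ and $\tau$ depending on $N$ in such a way that $x\to x_*\in\mathbb R$ and $\gamma_j\to g_j$ for each $j$. Every sequence with bounded $x$ has such a subsequence. Put $\nu^2=1-\sum_jg_j^2$. Then}
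\begin{equation}
\pi\tau^2\sigma\,O_N\to\int_{-x_*}^\infty\Prob\Big[\sum_j\Big(\frac{g_jE_j}{1+g_jy}-g_j\Big)+\nu Z>\nu^2y\Big]\,dy ,
\label{all}
\end{equation}
\emph{where the $E_j$ are exponential of mean one, $Z$ is a standard real Gaussian, all are independent, and the series converges in mean square.}
\medskip

\emph{Proof.} Take $\tau=N$, and let $C$ denote absolute constants. Put $T=\sigma\mu$. By Theorem 1,
\begin{equation}
\pi\tau^2\sigma\,O_N=\int_{-x}^\infty\Prob(T>y)\,dy,\qquad \pi\tau\rho_N=\E[\vartheta_\xi;\,T>-x].
\label{viaT}
\end{equation}
We always have $T>-1/\kappa$. For $y>-1/\kappa$ set $d_i=\gamma_i/(1+\gamma_iy)$. The left side of (\ref{mu}) decreases in $\mu$, so
\begin{equation}
T>y\iff\sum_id_iE_i>\sum_i\gamma_i\iff\sum_id_i(E_i-1)>y\sum_i\gamma_id_i .
\label{event}
\end{equation}
Apply Markov's inequality to $\exp(y\sum_id_iE_i)$, and use $t-\ln(1+t)\ge t^2/(2+2|t|)$. This bounds $\Prob(T>y)$ for $y>0$, and $\Prob(T\le y)$ for $y<0$, by
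\begin{equation}
\prod_i(1+\gamma_iy)\,e^{-\gamma_iy}\le e^{-y^2/(2+2|y|)} .
\label{tail}
\end{equation}
In particular, each moment of $T$ is bounded by an absolute constant.

We use the nonuniform Berry--Esseen inequality \cite{BE}: for independent centered $\eta_i$ of total variance one, $|\Prob(\sum_i\eta_i>y)-\Prob(Z>y)|\le C(1+|y|^3)^{-1}\sum_i\E|\eta_i|^3$. If $\kappa|y|\le1/2$, then $2/3\le d_i/\gamma_i\le2$ and $|d_i/\gamma_i-1|\le2\kappa|y|$. After division by $\|d\|$, the threshold in (\ref{event}) becomes a number $y'$ between $y/3$ and $y$, with $|y'-y|\le C\kappa y^2$. The sum of the third absolute moments is at most $C\kappa$. Therefore
\begin{equation}
|\Prob(T>y)-\Prob(Z>y)|\le\frac{C\kappa}{1+|y|^3} .
\label{BE}
\end{equation}
For $\kappa|y|>1/2$ the same bound follows from (\ref{tail}). Integrating it over $y>-x$ proves (\ref{Oedge}).

For the density, put $c=M(s)^{-1}$, $Q=c^{1/2}A^\dagger$ and $B=Qc^{1/2}$. We have $\Tr\,c=1$, hence $\sigma^2\le\|c\|=\kappa\sigma$ and $\|c\|\le\kappa^2$. Also $QQ^\dagger=1-sc$, so $\|Q\|^2\le1+\kappa x_-$. The minimization in (\ref{inv}) gives
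\[
1-\vartheta_{\tr}=\Tr\,B^\dagger B-|\Tr\,\Gamma B|^2\in[0,1+\kappa x_-],\qquad
1-\vartheta_\xi=\|\phi\|^2-\frac{|\chi^\dagger\phi|^2}{\|\chi\|^2},
\]
where $\phi=JQJc^{1/2}\xi$, $\chi=J^2\Gamma\xi$ and $J=(1+T\Gamma)^{-1/2}$. Recall from (\ref{theta}) that $0<\vartheta_\xi\le1$ when $T>-x$. If $\kappa x<-1$, both terms in (\ref{rhoedge}) are at most $C/|x|\le C\kappa$ in modulus, by (\ref{tail}) and the Gaussian tail.

Otherwise $\|Q\|^2\le2$. Then $B$ and $\Gamma$ have Hilbert--Schmidt norms at most $\sqrt2$ and operator norms at most $\sqrt2\kappa$. The event $\kappa|T|>1/2$ has probability at most $C\kappa$, and outside it
\[
\|\phi-B\xi\|\le C\kappa|T|\,\|c^{1/2}\xi\|,\qquad\|\chi-\Gamma\xi\|\le C\kappa|T|\,\|\Gamma\xi\| .
\]
The norms on the right have bounded moments. Moreover $\E|\xi^\dagger K\xi-\Tr K|^2=\Tr\,K^\dagger K\le C\kappa^2$ for $K=B^\dagger B$, $\Gamma B$ and $\Gamma^2$. Hence, restricted to $\kappa|T|\le1/2$, the mean distance between the triples
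\[
(\|\phi\|^2,\ \chi^\dagger\phi,\ \|\chi\|^2)\quad\text{and}\quad(\Tr\,B^\dagger B,\ \Tr\,\Gamma B,\ 1)
\]
is at most $C\kappa$. When $T>-x$, the difference $|\vartheta_\xi-\vartheta_{\tr}|$ is at most $C$ times this distance. Indeed, $\vartheta_\xi$ is a Lipschitz function of the first triple within distance $1/2$ of the second, and the difference never exceeds $2$. Thus $\E[|\vartheta_\xi-\vartheta_{\tr}|;\,T>-x]\le C\kappa$. Together with (\ref{viaT}) and (\ref{BE}) this proves (\ref{rhoedge}).

For (b), fix $y>-x_*$. Since $a_1\ge0$, we have $\kappa x\le1$, and so $1+g_1y>0$. Choose $n=n(N)\to\infty$ so slowly that $\sum_{j\le n}|\gamma_j-g_j|\to0$. The terms $j\le n$ of $\sum_j(d_jE_j-\gamma_j)$ then converge in mean square to the series in (\ref{all}). In the remaining terms the largest coefficient tends to zero, the total mean to $-\nu^2y$ and the total variance to $\nu^2$. By Lyapunov's theorem their sum converges in law to $\nu Z-\nu^2y$, independently of the first part. The full limit has no atom, because $g_1>0$ or $\nu>0$. By (\ref{event}), $\Prob(T>y)$ converges to the integrand of (\ref{all}). Dominated convergence in (\ref{viaT}), justified by (\ref{tail}), completes the proof. \hfill$\square$

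\medskip
For $X_0=0$ we have $\kappa=N^{-1/2}$, $x=\sqrt N(1-|z|^2/\tau)$ and $\vartheta_{\tr}=1$, so (\ref{rhoedge}) is the edge law of \cite{BGNTW} with a rate of convergence. For general $X_0$, the correlator has the Ginibre profile as a function of $x$ whenever $\kappa\to0$. No smoothness of the boundary is required. This covers non-normal initial matrices of unbounded rank, the case left open in \cite{ZHANG}, as well as points where two islands of eigenvalues collide. The finite-rank profiles of \cite{ZHANG} correspond to (\ref{all}) with finitely many equal nonzero $g_j$. For the density, (\ref{rhoedge}) gives the leading term at the edge only where $\vartheta_{\tr}\gg\kappa$. At a collision point one must return to the exact formula (\ref{main}).

We end with two remarks. The viscosity $1/N$ of \cite{BGNTW} describes the averaged determinant exactly. For the spectrum and the eigenvectors, finite size enters as noise in the initial data of a flow without viscosity. That noise has a direct meaning, since the relation $\xi\propto M(u)^{1/2}R$ combines the right eigenvector and the squared modulus $u$ of the hidden variable into one Gaussian vector.

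Our results concern one-point functions of the complex Gaussian diffusion. They do not settle the conjecture of \cite{BGNTW} on general non-Hermitian ensembles, and we do not know whether (\ref{main}) has a counterpart for the off-diagonal overlaps.

\end{document}
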